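# On the approximability of the minimum consistent acyclic DFA and decision diagram with few examples of one sign

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best polynomial-time approximation ratios, assuming P ≠ NP, for the smallest acyclic DFA and OBDD consistent with $p$ positive and $q$ negative examples when one of the two numbers is a constant. For acyclic DFAs the ratio is $p$ if $p$ is fixed and $q+1$ if $q$ is fixed. For OBDDs with a prescribed order of variables and fixed $p$, it is $p\ln q$ up to lower-order terms. If the order may be chosen freely, the factor $p$ disappears and the ratio $(3/2+\varepsilon)\ln q$ is attainable.

*Keywords:* Minimum consistency problem; Acyclic automata; Decision diagrams; Approximation; Computational complexity

## 1. Introduction

A minimum consistency problem asks for a smallest representation that accepts $p$ given positive examples and rejects $q$ given negative examples. For deterministic finite automata (DFAs) there is always an obvious solution, the prefix tree of the positive examples. Inference algorithms such as [12] start from this tree and merge its states. We ask how much any efficient algorithm can guarantee to gain over such obvious solutions when the examples of one sign are few.

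The problem for DFAs is NP-hard by the work of Gold [8] and Angluin [1], and Pitt and Warmuth [13] ruled out approximation within any polynomial of the optimum. A parameterized analysis appears in [7]. Shimozono, Hirata and Shinohara [14] proved polynomial lower bounds on the ratio for acyclic DFAs and for ordered binary decision diagrams (OBDDs) with a fixed order. Chalermsook, Laekhanukit and Nanongkai [2] raised the bound for acyclic DFAs to $n^{1-\varepsilon}$, where $n$ is the sample size. Dumitru, Yoshinaka and Shinohara [5] recently treated prefix-closed samples, and Sieling [15] studied OBDDs with a free order.

In these reductions for acyclic DFAs, both $p$ and $q$ grow with the instance. The opposite extreme is considered in [14, Lemma 3]. With one positive example the acyclic DFA problem is trivial, whereas the OBDD problem is as hard as finding a shortest consistent monomial [9]. With the present bound for set cover [4], the latter gives hardness $(1-\varepsilon)\ln q$. What happens with two positive examples, or with one negative example? As far as we know, the acyclic DFA problem was not known to be NP-hard for any fixed $p$ or $q$, and no bound beyond that of set cover was known for OBDDs.

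In this paper, we find the exact threshold for every fixed $p$ and every fixed $q$. For acyclic DFAs it is $p$ and $q+1$, respectively. Thus two positive examples, or a single negative example, already make the problem NP-hard, and the prefix tree is an optimal approximation. Under a stronger assumption it stays optimal with as many as $2^{(\log n)^{1/2-\varepsilon}}$ positive examples. Requiring the automaton to be layered halves the threshold $q+1$. For OBDDs the threshold is $p\ln q$. The factor $p$ is caused by the prescribed order: with a free order we achieve $(3/2+\varepsilon)\ln q$ for every fixed $p$.

From [14] we borrow the *conduit*, a long run of 1's across which an automaton must carry information. With boundedly many strings, it is easy to decide which of them can share one conduit. We therefore put many conduits in series and make it hard to decide *where* sharing is possible. For few negative examples we also use the fact that an acyclic automaton can remember an event cheaply by running late.

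## 2. Acyclic DFAs, OBDDs and approximation thresholds

Let $\Sigma=\{0,1\}$ and $[m]=\{1,\dots,m\}$. We write $u[i..j]$ for the substring of $u$ in positions $i,\dots,j$. A *sample* is a pair of disjoint, nonempty, finite sets $S_1,S_0\subseteq\Sigma^*$ of positive and negative examples. Throughout, $p=|S_1|$, $q=|S_0|$, and $n$ is the total length of the examples.

**Definition 1.** An *acyclic DFA* (ADFA) is a DFA with a partial transition function and no cycle. A string that meets an undefined transition is rejected. The size is the number of states. An ADFA is *layered* if its states lie on levels $0,\dots,L$, the initial state is on level 0, every transition advances one level, and all accepting states are on level $L$.

An *OBDD* for strings of length $L$ is a rooted acyclic graph with an accepting and a rejecting sink. Each inner node tests a position and has a 0-edge and a 1-edge. Along every path the tested positions strictly increase in one common order of $[L]$. The size is the number of inner nodes.

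Counting the sinks as well would change none of our results.

**Definition 2.** Given a sample, MIN CON ADFA asks for a smallest ADFA that accepts $S_1$ and rejects $S_0$. For samples whose strings have a common length, we define in the same way

(i) MIN CON LAYERED ADFA,

(ii) MIN CON OBDD, where the order is $1<\dots<L$, and

(iii) MIN CON FREE-ORDER OBDD, where any order is allowed.

The minimum size is denoted by $opt$. A problem has *threshold* $\rho$ if, for every $\varepsilon>0$, it can be approximated in polynomial time within $(1+\varepsilon)\rho$, but not within $(1-\varepsilon)\rho$ unless P = NP. Ratios containing a logarithm are understood for all sufficiently large values of its argument.

We use two published results. A *cover* of a hypergraph is a set of vertices meeting every edge, and an *independent set* is the complement of a cover.

**Fact 3** (Dinur, Guruswami, Khot and Regev [3]). *Let $k\ge4$ and $\eta=2/k$. A CNF formula $\varphi$ can be mapped in polynomial time to a $k$-uniform hypergraph $H=([m],E)$ with the following properties. If $\varphi$ is satisfiable, $H$ has a cover $C$ with $|C|\le\eta m$. Otherwise every independent set has fewer than $\eta m$ vertices.*

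The two densities in [3] are in fact arbitrarily close to $1/(k-1)$ and $0$. By taking disjoint copies, we may therefore assume that $m$ exceeds $|\varphi|$ and any given constant, that $\eta m\ge1$, and that $m\in C$.

**Fact 4** (Dinur and Steurer [4], building on [6,11]). *Let $\delta>0$. A CNF formula $\varphi$ can be mapped in polynomial time to an integer $s\ge1$ and nonempty sets $Y_1,\dots,Y_N\subseteq[l]$, with $N\ge|\varphi|$, having the following properties. If $\varphi$ is satisfiable, some set of at most $s$ points meets every $Y_j$. Otherwise at least $(1-\delta)s\ln N$ points are needed.*

This is the gap reduction for set cover, with the roles of sets and elements exchanged.

## 3. Thresholds of the minimum consistency problems

We begin with the algorithms.

**Lemma 5.** *The following ratios are attainable in polynomial time:*

(a) *$p$ for* MIN CON ADFA *and* MIN CON LAYERED ADFA;

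(b) *$q+1$ for* MIN CON ADFA;

(c) *$(q+1)/2$ for* MIN CON LAYERED ADFA, *if $q$ is fixed;*

(d) *$\min(p,q)(1+\ln pq)$ for* MIN CON OBDD.

**Proof.** Let $L$ be the length of a longest positive example. Every consistent ADFA has at least $L+1$ states.

(a) The prefix tree of $S_1$ has at most $pL+1$ states.

(b) Take the prefix tree of $S_0$ down to depth $L$. Add a chain with one state at each depth $1,\dots,L$, which receives all strings that leave the tree. Make every state accepting except those of the negative examples. This uses at most $(q+1)L+1$ states.

(c) Say that an interval $J$ of positions *excludes* $v\in S_0$ if no positive example agrees with $v$ on $J$. Consider families of at most $q$ disjoint intervals such that each negative example is excluded by one of them. The single interval $[L]$ is such a family. By enumeration, find one minimizing $w=\sum_J(|J|-1)$.

Construct an automaton that reads arbitrary symbols outside these intervals. On each $J$ it uses the construction in (b) for the substrings of the examples excluded by $J$. It deletes the last transitions of these substrings and sends all other strings to one state at the end of $J$. This automaton is consistent and has at most $L+1+qw$ states.

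An optimal automaton has just one state on level 0 and one on level $L$. Its levels with one state cut $[L]$ into intervals. Each negative example meets an undefined transition in one of these intervals. That interval excludes it, since all positive examples enter the interval in the same state. Every inner level of these at most $q$ intervals has two or more states, so $opt\ge L+1+w$. As $w\le L$, the ratio is at most $(q+1)/2$.

(d) The positions tested by a consistent OBDD distinguish all $pq$ pairs in $S_1\times S_0$. The greedy algorithm [10] finds a distinguishing set $T$ with $|T|\le(1+\ln pq)\,opt$. The prefix tree of the positive examples restricted to $T$ is a consistent OBDD with at most $p|T|$ nodes. Exchanging the sinks exchanges $p$ and $q$. □

The main theorem says that all these algorithms are optimal.

**Theorem 6.** *For every fixed $p\ge1$, and for every fixed $q\ge1$, the thresholds are as follows.*

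| Problem | $p$ fixed | $q$ fixed |
|---|---|---|
| MIN CON ADFA | $p$ | $q+1$ |
| MIN CON LAYERED ADFA | $p$ | $(q+1)/2$ |
| MIN CON OBDD | $p\ln q$ | $q\ln p$ |

**Proof.** By Lemma 5, only the lower bounds remain. Let $r$ be the fixed number of examples, and let $\delta>0$ be small. Put
$$l=\lceil 2r/\delta\rceil,\qquad D=\lceil l/\delta\rceil .$$
Apply Fact 3 to $\varphi$ with $k$ so large that
$$\eta\cdot\max\{r^2,\ 2^l,\ (2r+1)(D+1)\}\le\delta. \tag{1}$$

For $a\in[r]$, define the *tag* $c_a=1^{a-1}01^{r-a}$ and the string
$$u_a=c_a(1^l c_a)^m .$$
Its length $L=m(l+r)+r$ satisfies $(1-\delta)L\le ml\le L$. The positions of the $i$th factor $1^l$ form *conduit* $i$. Together with the two adjacent tags they form *window* $i$. Thus the conduits correspond to the vertices of $H$.

For $a\ne b$ and $I\subseteq[m]$, let $x(a,b,I)$ be the string that starts like $u_a$ and switches between $u_a$ and $u_b$ in each conduit of $I$. The two tags of window $i$ differ in this string exactly when $i\in I$. Define
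$$A=\{u_a[1..i]\,u_b[j+1..L]\mid a,b\in[r],\ 0\le i<j\le L\},$$
$$B=\{x(a,b,e)\mid a\ne b,\ e\in E\}.$$

When $\varphi$ is satisfiable, let $C$ be the cover from Fact 3 and let $X$ be the union of the windows $i\in C$. Let $K$ be the set of strings of length $L$ that, on each maximal interval of $X$, agree with some $u_a$. The index $a$ may depend on the interval. Then $K$ contains every $u_a$. It contains no string of $A$, because these are too short, and no string of $B$, because $C$ meets every edge.

**Lemma 7.** *If $\varphi$ is satisfiable, $K$ is the language of a layered ADFA $W$ with at most $L+1+2r\eta L$ states. It has a single state $f$ on level $L$, and at most $2r\eta L$ transitions from other states are undefined.*

**Proof.** On each maximal interval of $X$, use the prefix tree of the $r$ substrings with its leaves merged. Elsewhere use one state per level, with both transitions defined. Each position of $X$ is read by at most $r$ states, and each of them has a defined transition. Finally, $|X|\le\eta m(l+2r)\le2\eta L$. □

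For a DFA $M$, let $\rho_a(t)$ be the state reached by $u_a[1..t]$. Let $R$ be the set of all $\rho_a(t)$ with $a\in[r]$ and $t$ a position of a conduit.

**Lemma 8.** *Let $\varphi$ be unsatisfiable. Suppose that $\rho_a(t)$ is defined for all $a$ and all $t<L$, and that $M$ gives one answer on all $u_a$ and the opposite answer on all of $B$. Suppose also that $M$ is layered or gives the opposite answer on all of $A$. Then $|R|\ge(1-2\delta)rL$.*

**Proof.** We cannot have $\rho_a(i)=\rho_b(j)$ with $i<j$. This is clear if $M$ is layered. Otherwise $u_a[1..i]u_b[j+1..L]\in A$ would get the same answer as $u_b$.

For $a\ne b$, let $I_{ab}$ be the set of conduits containing a position $t$ with $\rho_a(t)=\rho_b(t)$. Suppose that $I_{ab}$ contains an edge $e$, and choose one such $t$ in each conduit of $e$. The computation on $x(a,b,e)$ follows $\rho_a$ and $\rho_b$ alternately, changing at the chosen positions. It therefore gives the same answer as on $u_a$ or $u_b$, a contradiction.

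Hence $|I_{ab}|<\eta m$. At least $(1-r^2\eta)m\ge(1-\delta)m$ conduits lie in no $I_{ab}$, and each contributes $rl$ states of its own to $R$. □

*Few positive examples.* Let $r=p$, $S_1=\{u_1,\dots,u_r\}$ and $S_0=A\cup B$, omitting $A$ for the layered problem. We may assume $p\ge2$. If $\varphi$ is satisfiable, $W$ is consistent and has at most $(1+\delta)L$ states by (1). Otherwise $opt\ge(1-2\delta)pL$ by Lemma 8. Since $\delta$ is arbitrary, both thresholds are $p$.

*Few negative examples.* Let $r=q$ and $S_0=\{u_1,\dots,u_r\}$. Write $u_a[I\leftarrow y]$ for the result of replacing each conduit $i\in I$ of $u_a$ by the string $y$. Define

(i) $A'=\{u_a[\{i\}\leftarrow y]\mid a\in[r],\ i\in[m],\ |y|<l+D,\ |y|\ne l\}$,

(ii) $B'=\{u_a[e\leftarrow y]\mid a\in[r],\ e\in E,\ y\in\Sigma^l,\ y\ne1^l\}$,

(iii) $Z$, consisting of $0^L$ and the strings $u_a$ with their last symbol flipped.

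Put $S_1=B\cup B'\cup Z$ for the layered problem, and add $A\cup A'$ for the unrestricted problem. These sets contain no $u_a$. They have polynomial size because $l$ and $D$ are constants.

**Lemma 9.** *If $\varphi$ is satisfiable, then $opt\le(2+\delta)L$ for the layered problem and $opt\le(1+\delta)L$ for the unrestricted problem.*

**Proof.** No positive example lies in $K$. Those in $A\cup A'$ have the wrong length, those in $B\cup B'$ fail in a window of $C\cap e$, and those in $Z$ fail in window $m$. It therefore suffices to complement $W$ on the relevant lengths.

In the layered case, add a chain with one state on each level $1,\dots,L$, joined by transitions on both symbols. Direct the undefined transitions below level $L$ into this chain, and accept only at its end. This costs $L$ states.

In the unrestricted case, replace each undefined transition from a level $j<L$ by a *detour*. It enters a chain of $D$ new states, advances on both symbols, and returns to an arbitrary state of $W$ on level $j+1$. Attach one more chain of $D$ states after $f$. Make every state except $f$ accepting. The resulting automaton is acyclic, and its computation is defined on all strings shorter than $L+D$.

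A computation that takes a detour needs at least $L+D$ symbols to reach $f$. So among strings shorter than $L+D$, exactly those in $K$ are rejected. All examples are that short, and the automaton is consistent. By (1) and $\eta L\ge1$, its size is at most
$$L+(2r\eta L+1)(D+1)\le(1+\delta)L. \qquad\square$$

**Lemma 10.** *If $\varphi$ is unsatisfiable, then $opt\ge(r+1-5\delta r)L$ for both problems.*

**Proof.** Let $M$ be a solution. Since it accepts $Z$, all $\rho_a(t)$ with $t<L$ are defined, and Lemma 8 applies. The computation on $0^L$ visits distinct states $\sigma(0),\dots,\sigma(L)$. We show that few of these belong to $R$.

Fix $a$. Call a conduit *crowded* if it contains positions $t<t'$ with $\rho_a(t)=\sigma(j)$ and $\rho_a(t')=\sigma(j')$ for some $j,j'$. Choose one such pair for each crowded conduit. Since $M$ is acyclic, common states occur in the same order on the two paths. Hence $j<j'$, and the intervals $[j,j']$ of different conduits are disjoint. At most $L/D$ crowded conduits therefore have $j'-j\ge D$.

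Consider any other crowded conduit $i$. Replacing its positions $t+1,\dots,t'$ by $0^{j'-j}$ turns its content into a string $y_i$ that contains a 0 and is shorter than $l+D$. From the state in which $u_a$ enters the conduit, $y_i$ leads to the same state as $1^l$. So $M$ rejects $u_a[\{i\}\leftarrow y_i]$. We must have $|y_i|=l$, either because $M$ accepts $A'$ or because $M$ is layered.

For each $y\in\Sigma^l\setminus\{1^l\}$, the conduits with $y_i=y$ form an independent set. Indeed, if they contained an edge $e$, then $M$ would reject $u_a[e\leftarrow y]\in B'$. Thus at most $L/D+2^l\eta m$ conduits are crowded.

A conduit that is not crowded has at most one position $t$ with $\rho_a(t)$ on $\sigma$. The number of such positions in all conduits is therefore at most
$$m+l\,(L/D+2^l\eta m)\le3\delta L.$$
Summing over $a$, we find that $M$ has at least $(1-2\delta)rL+L-3\delta rL$ states. □

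Lemmas 9 and 10 give the thresholds $(q+1)/2$ and $q+1$.

*OBDDs.* By symmetry it suffices to treat $r=p$. Take $H$ from Fact 3, now with $r(2r+1)\eta\le\delta$. Apply Fact 4 to $\varphi$, padded so that $N^\delta\ge r^2|E|+rm$. Define $u_a$ and $B$ as before, but with the conduit length $l$ supplied by Fact 4. Let $y_j\in\Sigma^l$ have its zeros exactly on $Y_j$. Put
$$S_1=\{u_1,\dots,u_r\},\qquad S_0=B\cup\{u_a[\{i\}\leftarrow y_j]\mid a\in[r],\ i\in[m],\ j\in[N]\}. \tag{2}$$
Then $m\le q\le N^{1+\delta}$.

Suppose that $\varphi$ is satisfiable, and let $T$ meet every $Y_j$, with $|T|\le s$. We test only the copy of $T$ in each conduit and the tags of the windows in $C$. A conduit outside $C$ gets a chain of tests for 1. Each maximal interval of $X$ gets the prefix tree of the $u_a$ restricted to its tested positions. These parts in series form a consistent OBDD of size at most
$$sm+r\eta m(s+2r)\le(1+\delta)sm.$$

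Suppose that $\varphi$ is unsatisfiable, and take a consistent OBDD. In each conduit $i$, the path of $u_a$ tests a position of every $Y_j$, since otherwise $u_a[\{i\}\leftarrow y_j]$ would follow the same path. So this path has at least $(1-\delta)s\ln N$ nodes in each conduit.

Let $I_{ab}$ be the set of conduits in which the paths of $u_a$ and $u_b$ share a node. Between a node in conduit $i$ and one in conduit $i'>i$, a path tests only positions lying between the two tested positions. The switching argument of Lemma 8 therefore applies, and $I_{ab}$ is independent. Hence the $p$ paths are disjoint in at least $(1-\delta)m$ conduits, and the size is at least
$$(1-\delta)^2\,p\,sm\ln N\ \ge\ \frac{(1-\delta)^2}{1+\delta}\,sm\cdot p\ln q .$$
Since $\delta$ is arbitrary, this completes the proof of Theorem 6. □

When the $u_a$ are positive, the proof of Lemma 8 also works for a nondeterministic automaton, with any accepting path of $u_a$ as $\rho_a$. It does not use acyclicity. The prefix tree of the $u_a$ has between $p(L-p)$ and $pL+1$ states, so we obtain the following.

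**Corollary 11.** *Fix $p\ge2$ and a sufficiently small $\varepsilon>0$, and let $P$ be the size of the prefix tree of $S_1$. It is NP-hard to distinguish samples with a consistent ADFA of size at most $(1/p+\varepsilon)P$ from samples for which every consistent automaton, even nondeterministic and cyclic, has at least $(1-\varepsilon)P$ states.*

Under a stronger assumption, the prefix tree remains optimal for far larger $p$. We can no longer afford $p$ parallel copies of each conduit in the cover. Instead, each conduit carries its own few bits of an error-correcting code.

**Theorem 12.** *Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}[2^{\mathrm{polylog}\,n}]$,* MIN CON ADFA *cannot be approximated in polynomial time within $(1-\varepsilon)p$, even on samples with $p\ge2^{(\log n)^{1/2-\varepsilon}}$.*

**Proof.** Take $H$ from Fact 3 with a large constant $k$. Define $H^1=H$. Let $H^t$ have vertex set $[m]^t$ and all edges $\bigcup_{v\in e}\{v\}\times e_v$, where $e\in E$ and each $e_v$ is an edge of $H^{t-1}$. It is $k^t$-uniform. If $C$ covers $H$, then $C^t$ covers $H^t$. Conversely, given a cover of $H^t$, the vertices $v$ whose fibres cover $H^{t-1}$ form a cover of $H$. So if $\varphi$ is unsatisfiable, every cover of $H^t$ has density at least $(1-\eta)^t$. Put
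$$t=\lceil\log_2\log_2m\rceil,\quad d=\lfloor\tfrac{\varepsilon}{2}\eta^{-t}\rfloor,\quad g=\tfrac d4(1-\eta)^t,\quad p=\lfloor e^{g/3}\rfloor,\quad l=4^d .$$

A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\Sigma^d$, and $p\le e^{d/12}$. We can therefore greedily choose tags $c_1,\dots,c_p\in\Sigma^d$ at pairwise distance at least $d/4$. The positive examples are $u_a=c_a(1^lc_a)^\mu$ with $\mu=m^{td}$. Their conduits are indexed by the $d$-tuples $z=(z_1,\dots,z_d)$ of vertices of $H^t$.

The negative examples are the set $A$, defined as before, and certain strings $x(a,b,I)$ with $|I|=k^t$. Such a string is included if, for some coordinate $j$ in which $c_a$ and $c_b$ differ, $\{z_j\mid z\in I\}$ is an edge of $H^t$.

Suppose that $\varphi$ is satisfiable, and put $J(z)=\{j\mid z_j\in C^t\}$. Use a layered automaton that checks, for every conduit $z$, that the two adjacent tags agree on $J(z)$. It is consistent because $C^t$ is a cover. It needs $2^{|J(z)|}$ states per level in conduit $z$. Within a tag it stores at most one bit per coordinate, so $2^d$ states per level suffice. The average of $2^{|J(z)|}$ is at most $(1+\eta^t)^d\le e^{\varepsilon/2}$. Hence $opt\le(e^{\varepsilon/2}+o(1))\mu l$.

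Suppose that $\varphi$ is unsatisfiable. As in Lemma 8, equal states occur only at equal positions, and $x(a,b,I)$ is accepted whenever $I\subseteq I_{ab}$. So the projection of $I_{ab}$ to any coordinate where $c_a$ and $c_b$ differ is independent in $H^t$. The density of $I_{ab}$ is thus at most $(1-(1-\eta)^t)^{d/4}\le e^{-g}$. It follows that
$$opt\ge(1-p^2e^{-g})\,p\mu l=(1-o(1))\,p\mu l .$$
For large $m$ the gap between the two cases exceeds $(1-\varepsilon)p$.

Finally, $\log n=O(k^t\,td\log m)=O((2k^2)^t)$, and the construction takes quasi-polynomial time. On the other hand, $\ln p=\Omega((k/4)^t)$. Since $\log(k/4)/\log(2k^2)$ tends to $1/2$, a large enough $k$ gives $p\ge2^{(\log n)^{1/2-\varepsilon}}$. □

## 4. Approximability with a free order of variables

Letting the algorithm choose the order enlarges the search space and may lower the optimum. Nevertheless, the problem becomes strictly easier to approximate for every fixed $p\ge2$, unless P = NP.

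**Theorem 13.** *For every fixed $p$ and $\varepsilon>0$,* MIN CON FREE-ORDER OBDD *can be approximated in polynomial time within $(3/2+\varepsilon)\ln q$. It cannot be approximated within $(1-\varepsilon)\ln q$ unless* P = NP.

**Proof.** For the lower bound, use the sample (2) without $B$. If $\varphi$ is satisfiable, $sm$ nodes suffice. Otherwise the path of $u_1$ alone has at least $(1-\delta)sm\ln N$ nodes, in any order.

For the algorithm, fix a small $\beta>0$. Implied constants depend only on $p$ and $\beta$. Let $\tau\le opt$ be the least number of positions that distinguish all pairs in $S_1\times S_0$.

*Selecting positions.* We run the greedy algorithm with exponential weights. Maintain disjoint sets $U$ and $V$ of positions, initially empty. A pair $(u,v)\in S_1\times S_0$ has weight 0 if $u$ and $v$ differ in $V$. Otherwise its weight is $\beta^d$, where $d$ is the number of positions of $U$ in which they differ.

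While the total weight is at least $q^{-\beta}$, choose a position that distinguishes pairs of maximum total weight. This is at least a fraction $1/\tau$ of the total, so the position is not in $V$. Add it to $U$ if it is new, and otherwise move it from $U$ to $V$. Each step multiplies the total weight by at most $1-(1-\beta)/\tau$. Counting steps gives
$$|U|+2|V|\le\frac{\ln pq+\beta\ln q}{1-\beta}\,\tau+1. \tag{3}$$
At the end, every pair differs in $V$ or in more than $h=\beta\ln q/\ln(1/\beta)$ positions of $U$.

*Forming classes.* Partition each of $U$ and $V$ into at most $2^p$ classes according to the symbols of the $p$ positive examples. Every positive example is then constant on every class. For a class $G$, let $\Delta_G(u,v)$ be the set of positions of $G$ where $u$ and $v$ differ. Call $G$ *large* if $|G|\ge\kappa\ln q$, where $\kappa$ is a sufficiently large constant.

In each large class, greedily choose positions meeting all sets $\Delta_G(u,v)$ of size greater than $|G|/4$. Each choice meets at least a quarter of the remaining sets, so $4\ln pq+1$ positions suffice. Choose one more if needed to make the remainder $G'$ of the class even in size. For large $\kappa$ we have $|G'|\ge|G|/2$.

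Let $F$ consist of the chosen positions and all classes that are not large. Then $|F|=O(\ln q)$. Moreover, if $u$ and $v$ agree on $F$, then for every large $G$,
$$\Delta_G(u,v)\subseteq G'\quad\text{and}\quad|\Delta_G(u,v)|\le|G'|/2. \tag{4}$$

*Matching positions.* Consider a large class $G\subseteq U$, and let $|G'|=2\nu$. Call a set $\Delta_G(u,v)$ *critical* if it satisfies (4) and has more than $h/2^p$ elements. We seek a perfect matching of $G'$ for which no critical set is a union of matched pairs.

Only sets of even size $2d$ matter, and these have $d_0\le d\le\nu/2$ with $d_0=\lceil h/2^{p+1}\rceil$. For a uniformly random matching, such a set is a union of pairs with probability
$$\binom{\nu}{d}\Big/\binom{2\nu}{2d}\ \le\ \binom{\nu}{d}^{-1}\le\ \binom{\nu}{d_0}^{-1}\le\ (d_0/\nu)^{d_0}.$$
Here $d_0=\Theta(\ln q)$ does not depend on $\kappa$, and $\nu\ge(\kappa/4)\ln q$. For large $\kappa$ the probability is below $1/(pq)$, so the expected number of offending sets is below 1. We find a suitable matching by the method of conditional expectations, fixing one pair at a time. Each conditional probability is either 0 or given by the same quotient of binomials for the unmatched positions.

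*The diagram.* Put the following tests in series. They involve disjoint sets of positions, so they form an OBDD.

(i) Test that the input agrees on $F$ with some positive example. This takes at most $p|F|$ nodes.

(ii) For each large $G\subseteq V$, test that the input is constant on $G'$. This takes at most $2|G'|$ nodes.

(iii) For each matched pair, test that its two symbols are equal. This takes three nodes.

Every positive example passes all tests. Suppose that a negative example $v$ passes (i), agreeing on $F$ with $u\in S_1$. If $u$ and $v$ differ in $V$, then by (4) some $\Delta_G(u,v)$ with $G\subseteq V$ is a nonempty proper subset of $G'$, and $v$ fails (ii). Otherwise some $\Delta_G(u,v)$ with $G\subseteq U$ is critical. It contains exactly one position of some matched pair, and $v$ fails (iii). The OBDD is therefore consistent.

By (3), for some constant $c$ its size is at most
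$$p|F|+\tfrac32|U|+2|V|\ \le\ \frac32\cdot\frac{1+\beta}{1-\beta}\,\tau\ln q+c\,\tau+c\ln q .$$
If $opt<c/\beta$, exhaustive search over OBDDs of that constant size finds an optimum in polynomial time. Otherwise the ratio is at most $\left(\frac32\cdot\frac{1+\beta}{1-\beta}+\beta\right)\ln q+c$. This is at most $(3/2+\varepsilon)\ln q$ for small $\beta$ and large $q$. □

## 4. Conclusion

We have determined the approximation thresholds for ADFAs, layered ADFAs and fixed-order OBDDs when the number of examples of either sign is fixed. With few positive examples, no efficient algorithm can guarantee to remove a constant fraction of the states of the prefix tree unless P = NP. For OBDDs, the difficulty of choosing the positions and the difficulty of merging the paths multiply. A free order reduces the second factor from $p$ to at most $3/2$. The exact constant, which lies between $1$ and $3/2$, remains open.

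Our samples for unrestricted ADFAs contain strings of different lengths, and for $q=1$ this is necessary. Suppose that all examples have length $L$ and that $v$ is the only negative one. Take a chain in which state $i<L$ advances by one on the symbol $v[i+1]$ and by two on the other symbol, while later states advance by one. Among strings of length $L$ only $v$ ends in state $L$, and $3L/2+2$ states suffice. We do not know the thresholds for unrestricted ADFAs on samples of a common length, or whether Theorem 12 extends to $p=n^{\Omega(1)}$.

## References

[1] D. Angluin, On the complexity of minimum inference of regular sets, Inform. and Control 39 (1978) 337–350.

[2] P. Chalermsook, B. Laekhanukit, D. Nanongkai, Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs, in: Proc. 55th FOCS, 2014, pp. 444–453.

[3] I. Dinur, V. Guruswami, S. Khot, O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM J. Comput. 34 (2005) 1129–1146.

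[4] I. Dinur, D. Steurer, Analytical approach to parallel repetition, in: Proc. 46th STOC, 2014, pp. 624–633.

[5] R.C. Dumitru, R. Yoshinaka, A. Shinohara, Learning deterministic finite-state machines from the prefixes of a single string is NP-complete, arXiv:2601.12621, 2026.

[6] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998) 634–652.

[7] H. Fernau, P. Heggernes, Y. Villanger, A multivariate analysis of some DFA problems, in: Proc. Language and Automata Theory and Applications, Springer, Berlin, 2013.

[8] E.M. Gold, Complexity of automaton identification from given data, Inform. and Control 37 (1978) 302–320.

[9] T. Hancock, T. Jiang, M. Li, J. Tromp, Lower bounds on learning decision lists and trees, in: Proc. 12th STACS, Springer, Berlin, 1995, pp. 527–538.

[10] D.S. Johnson, Approximation algorithms for combinatorial problems, J. Comput. System Sci. 9 (1974) 256–278.

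[11] D. Moshkovitz, The projection games conjecture and the NP-hardness of ln n-approximating set-cover, Theory Comput. 11 (2015) 221–235.

[12] J. Oncina, P. García, Inferring regular languages in polynomial update time, in: Pattern Recognition and Image Analysis, World Scientific, 1992, pp. 49–61.

[13] L. Pitt, M.K. Warmuth, The minimum consistent DFA problem cannot be approximated within any polynomial, J. ACM 40 (1993) 95–142.

[14] S. Shimozono, K. Hirata, A. Shinohara, On the hardness of approximating the minimum consistent acyclic DFA and decision diagram, Inform. Process. Lett. 66 (1998) 165–170.

[15] D. Sieling, The complexity of minimizing and learning OBDDs and FBDDs, Discrete Appl. Math. 122 (2002) 263–282.
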